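\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of Throughput Optimality for Queue Weighted Discrete Review}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queue Weighted Discrete Review (QWDR) is a policy for multihop wireless networks that addresses mean delay targets through state dependent weights. Its throughput optimality was argued by Ashok Krishnan and Sharma using fluid limits. We give a direct proof, by bounding the drift of a Euclidean norm over a single review period. Arrivals are i.i.d.\ and need only a finite mean; link rates are bounded and i.i.d.\ across periods. As in the original analysis, the optimization at each review is solved exactly, gives no time where the differential backlog is zero, and is implemented up to a bounded round-off. The proof uses no scaling limit and no external stability theorem.
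\end{abstract}

\section{Introduction and Literature Review}
In a multihop wireless network, flows with different Quality-of-Service (QoS) needs compete for links that fade and interfere. A controller may favour a flow that is missing its delay target, and may recompute its schedule only occasionally to save overhead. One wants to know that neither choice sacrifices throughput.

The QWDR policy of Ashok Krishnan and Sharma \cite{KS} makes both choices. It multiplies the backpressure weights of \cite{TE} by a logistic function of each flow's backlog. It then holds the resulting allocation for a period logarithmic in the total backlog, following the discrete review approach of \cite{Mag}. Their main result \cite[Theorem 3]{KS} is that QWDR is stable throughout the interior of the capacity region.

The argument in \cite{KS} follows the fluid method \cite{Dai}. It extracts subsequential limits of six families of processes, derives an optimality equation for the limiting allocation, and studies a Lyapunov functional given by an integral over the future fluid path. A theorem of \cite{And} then carries stability back to the network. The sequel \cite{KS2}, on a slot-by-slot version of the policy, refers to the same argument. We know of no other proof for QWDR.

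The usual alternative to fluid limits is the drift of a quadratic function \cite{TE}, \cite{GNT}. This method is known to tolerate a bounded additive error in the maximization \cite{Neely}. Frames whose length grows sublinearly with the backlog are also known to preserve stability \cite{Cel}. However, quadratic drift requires arrivals of finite variance, which \cite{KS} does not assume. The norm of the queue vector serves as a Lyapunov function in \cite{STZ}, \cite{ES} and \cite{MS}. We borrow from \cite{ES}, \cite{MS} the device of bounding its drift through its square.

This note combines these ideas with the classical device of truncation. Its contribution is a shorter proof of \cite[Theorem 3]{KS}, in the model and under the conventions of Section II. The proof rests on two observations.
\begin{itemize}
\item The logistic weights change the backpressure objective by a bounded amount, once each is compared with its limit at infinity. The fluid equations of \cite{KS} retain the weights as functions of the scaled backlog. The policy, though, evaluates them at the unscaled backlog, where they saturate. A fixed Euclidean norm is therefore a Lyapunov function.
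\item For a norm, unlike its square, large arrivals can be removed by the triangle inequality at a cost equal to their mean. What remains is bounded, so first moments suffice.
\end{itemize}

Section II sets out the network and the policy. Section III contains the whole proof, and Section IV concludes.

\section{System Model and Problem Formulation}
The network is a finite directed graph operating in slotted time. Flow $f$ consists of the packets destined to node $f$, and has a fixed route. Each node $i\neq f$ on the route holds $Q_i^f(t)\in\mathbb{Z}_+$ packets of the flow, and $Q_f^f=0$. Let $\mathcal K$ be the set of link-flow elements $k=(i,j,f)$, with $(i,j)$ on the route of $f$. Whenever $k$ and $i,j,f$ appear together, they are related in this way. For $x\in\mathbb R^{\mathcal K}$, define the net outflow
\[
(Rx)_i^f=\sum_j x_{ij}^f-\sum_j x_{ji}^f,\qquad i\ne f .
\]
With $A(t)$ and $S(t)$ the cumulative exogenous arrivals and transmissions, the queue vector satisfies
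\begin{equation}\label{dyn}
Q(t)=Q(0)+A(t)-RS(t).
\end{equation}
The arrival vectors of different slots are i.i.d.\ with finite mean $\lambda$.

Decisions are taken at review instants $0=T_0<T_1<\cdots$, where $T_{n+1}=T_n+\hat T(Q(T_n))$ and, for a constant $k_0>0$,
\begin{equation}\label{period}
\hat T(q)=\big\lceil\max\{1,\log(1+k_0\|q\|_1)\}\big\rceil .
\end{equation}
Rounding down would serve equally well. The channel state $\gamma$ is constant within a period, i.i.d.\ across periods, and independent of the arrivals. It gives element $k$ the rate $\mu_k=\mu_{ij}(\gamma)\in[0,\mu_{\max}]$.

For a queue vector $q$, put $q^f=\sum_i q_i^f$ and $q_k=\max(q_i^f-q_j^f,0)$. Flow $f$ has a target backlog $\overline Q^f$ and the weight
\begin{equation}\label{weight}
w_f(x)=1+\frac{a_1}{1+\exp(-a_2(x-\overline Q^f))}.
\end{equation}
The constants $a_1\ge0$ and $a_2>0$ may depend on $f$; taking $a_1=0$ covers a flow with no delay target. On observing $q$ and $\gamma$ at a review instant, QWDR chooses time fractions
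\begin{equation}\label{opt}
\zeta\in\arg\max_{\xi\in\mathcal S}\ \sum_{k}w_f(q^f)\,q_k\,\xi_k\mu_k .
\end{equation}
The set $\mathcal S\subset[0,1]^{\mathcal K}$ of allowed allocations may be any nonempty compact set that is closed under setting coordinates to zero. In \cite{KS} it is the polytope in which the fractions on any one link, or on any two interfering links, total at most one.

The analysis in \cite{KS} relies on two further properties of the policy. We state them explicitly and take them as part of its definition.

\emph{Ties.} The maximizer is chosen so that
\begin{equation}\label{tie}
\zeta_k=0\quad\text{whenever } q_k=0 .
\end{equation}
This is always possible, since such coordinates contribute nothing to (\ref{opt}). The property is used in the proof of \cite[Theorem 3]{KS}, although optimality alone does not force it. Algorithm 2 of \cite{KS} enforces it: that iteration starts at zero, never raises such a coordinate, and finally clips negative values.

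\emph{Round-off.} The allocation is delivered up to a bounded error, as in the proof of \cite[Theorem 1]{KS}. Precisely, there is a constant $b$ such that the number $S_k$ of packets sent on $k$ in a period of length $T$ satisfies:
\begin{enumerate}
\item[(S1)] $0\le S_k\le T\zeta_k\mu_k+b$, and $S_k=0$ if $\zeta_k=0$;
\item[(S2)] $S_k\ge T\zeta_k\mu_k-b$, unless the queue $Q_i^f$ runs out of packets during the period.
\end{enumerate}
For the polytope of \cite{KS} this is a modelling assumption, because pairwise constraints can admit fractions that no schedule realizes. If $\mathcal S$ is the convex hull of the conflict-free schedules, it can always be met: run each schedule for its share of the period, rounded down. Our proof covers both cases.

Remaining ties, and the order of transmissions, are settled by a fixed rule that uses only the observations of the current period.

\section{Drift over a Review Period}
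Let the state $Y(t)$ consist of the queue vector at the latest review instant, together with the channel states and arrivals of the slots completed since then. This is a Markov chain, and it determines $Q(t)$ and the state used in \cite{KS}. At a review instant we identify it with the queue vector. We write $\E_q$ for expectation when a period starts at time $0$ with $Q(0)=q$.

\begin{definition}
The network is \emph{stable} if there is a finite set of states of $Y$, each with finite mean return time, that is reached in finite mean time from every initial state.
\end{definition}
For an irreducible chain, this is positive recurrence. We do not need to assume irreducibility.

Let $\theta_f=1+a_1\ge 1$ be the limit of $w_f$ at infinity, and set
\[
\ip{x}{y}=\sum_{i,f}\theta_f\,x_i^fy_i^f,\qquad |x|=\ip{x}{x}^{1/2}.
\]
Write $\xi\mu$ for the vector $(\xi_k\mu_k)_k$. All constants implied by $O(\cdot)$ are deterministic and independent of $q$. The first lemma says that the packets actually sent do almost as well as any allocation.

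\begin{lem}\label{service}
Consider a period that starts from $q$, with length $T=\hat T(q)$ and transmissions $S$. On every sample path, and for every $\xi\in\mathcal S$,
\[
\ip{q}{RS}\ \ge\ T\ip{q}{R(\xi\mu)}-O(|q|+T^2).
\]
\end{lem}
\begin{proof}
Put $W(x)=\sum_k\theta_fq_kx_k$. For $x\ge0$,
\[
\ip{q}{Rx}=\sum_k\theta_f(q_i^f-q_j^f)x_k\le W(x).
\]
Equality holds for $x=S$, by (\ref{tie}) and (S1). So it suffices to compare $W(S)$ with $TW(\xi\mu)$.

Since $q_k\le q^f$ and $x/(1+e^{a_2(x-\overline Q^f)})$ is bounded on $x\ge0$,
\[
0\le(\theta_f-w_f(q^f))\,q_k\le\frac{a_1q^f}{1+e^{a_2(q^f-\overline Q^f)}}=O(1).
\]
Thus the objective in (\ref{opt}) differs from $W(\xi\mu)$ by $O(1)$, uniformly on $\mathcal S$. The optimality of $\zeta$ gives
\begin{equation}\label{near}
W(\zeta\mu)\ge W(\xi\mu)-O(1).
\end{equation}

Next consider the shortfall $q_k(T\zeta_k\mu_k-S_k)$. If $Q_i^f$ does not run out, it is at most $b|q|$ by (S2). If $Q_i^f$ runs out, all its initial packets have been sent. Then $q_k\le q_i^f=O(T)$ by (S1), and the shortfall is at most $q_kT\mu_{\max}=O(T^2)$. Summing over $k$,
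\[
W(S)\ge TW(\zeta\mu)-O(|q|+T^2).
\]
Together with (\ref{near}) and $T\ge1$, this proves the lemma.
\end{proof}

Stability will follow from Foster's criterion with a state dependent step (see \cite{MT}, \cite{FK}). We include the short proof of the form we need.

\begin{lem}\label{foster}
Suppose that, for some $\epsilon>0$ and all $q$ outside a finite set $B$,
\begin{equation}\label{drift}
\E_q\big|Q(\hat T(q))\big|\le|q|-\epsilon\,\hat T(q).
\end{equation}
Then the network is stable.
\end{lem}
\begin{proof}
Let $\nu=\inf\{n\ge 0:Q(T_n)\in B\}$. By (\ref{drift}), the sequence $|Q(T_{n\wedge\nu})|+\epsilon T_{n\wedge\nu}$ is a supermartingale. Hence $\epsilon\,\E_qT_{n\wedge\nu}\le|q|$, and monotone convergence gives
\[
\E_qT_\nu\le|q|/\epsilon .
\]
From any state of $Y$, the current period ends after a fixed number of slots, with $\E|Q|<\infty$. So the next review at which $Q\in B$ occurs in finite mean time. Let $M$ be the largest of these means over initial states in $B$.

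The successive reviews in $B$ form a finite Markov chain. It reaches its set of recurrent states, and returns to each such state, in a finite mean number of steps. Given the past, each step takes at most $M$ slots on average. These recurrent states therefore form the required set.
\end{proof}

\begin{definition}
The capacity region $\Lambda$ consists of the vectors $\lambda\ge0$ for which some measurable map $\gamma\mapsto\xi(\gamma)\in\mathcal S$ satisfies, coordinatewise,
\[
\lambda\le R\,\E[\xi(\gamma)\mu(\gamma)].
\]
\end{definition}
This contains the region of \cite[Definition 2]{KS}, where $\xi$ does not depend on $\gamma$. Interiors are taken relative to the nonnegative orthant, so some arrival rates may be zero. We can now prove the main result.

\begin{thm}\label{main}
In the model of Section II, let QWDR use an exact maximizer in (\ref{opt}) satisfying (\ref{tie}), with service obeying (S1) and (S2). Then the network is stable for all i.i.d.\ arrivals whose mean $\lambda$ lies in the interior of $\Lambda$.
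\end{thm}
\begin{proof}
Let $\mathbf 1$ be the all-ones vector. Choose $\epsilon>0$ and $\xi(\cdot)$ with $R\,\E[\xi(\gamma)\mu(\gamma)]\ge\lambda+3\epsilon\mathbf 1$. Start a period from $q\neq0$, and write $T=\hat T(q)$ and $u=q/|q|$. Then $u\ge0$ and $\ip{u}{\mathbf 1}\ge|u|=1$. Apply Lemma \ref{service} with $\xi=\xi(\gamma)$, divide by $|q|$ and take expectations:
\begin{equation}\label{out}
\E_q\ip{u}{RS}\ge T\ip{u}{\lambda}+3\epsilon T-O(1+T^2/|q|).
\end{equation}

The arrival vector $a$ of one slot is integrable, so we can fix $L$ with $\E[\,|a|\,;\,|a|>L]\le\epsilon$. Split $A(T)=A'+A''$, where $A'$ collects the slots with $|a|\le L$. Then
\begin{equation}\label{in}
|A'|\le LT,\quad \E\ip{u}{A'}\le T\ip{u}{\lambda},\quad \E|A''|\le\epsilon T .
\end{equation}
Put $X=A'-RS$, so that $Q(T)=q+X+A''$ by (\ref{dyn}), and $|X|=O(T)$ by (S1). The triangle inequality and the inequality of arithmetic and geometric means give
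\begin{align*}
|Q(T)|&\le\frac{|q+X|^2+|q|^2}{2|q|}+|A''|\\
&=|q|+\ip{u}{X}+\frac{|X|^2}{2|q|}+|A''| .
\end{align*}
Taking expectations and using (\ref{out}) and (\ref{in}),
\begin{equation}\label{final}
\E_q|Q(T)|\le|q|-2\epsilon T+O(1+T^2/|q|).
\end{equation}
By (\ref{period}), $T\to\infty$ and $T/|q|\to0$ as $|q|\to\infty$. The last term in (\ref{final}) is therefore at most $\epsilon T$ for all but finitely many $q$. This is (\ref{drift}), and Lemma \ref{foster} completes the proof.
\end{proof}

\section{Conclusion}
For QWDR as specified in Section II, throughput optimality follows from a drift estimate over one review period, with only a first moment of the arrivals. The same proof applies to any period length with $\hat T(q)\to\infty$ and $\hat T(q)=o(|q|)$ as $|q|\to\infty$. It also applies if (\ref{opt}) is solved only to within a uniform error $o(|q|)$, with (\ref{tie}) retained, since this adds $o(T)$ to (\ref{final}).

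Like the analysis in \cite{KS}, ours does not cover the distributed gradient iteration run with a fixed step size for a fixed number of rounds, and it makes no claim that the delay targets are met.

\end{document}
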